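\documentclass[conference,comsoc]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newcommand{\intd}[1]{\,\mathrm{d}{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Average Age of Information under Stationary Traffic: Unsynchronized Single-Cycle DRX Gains Nothing from Its Inactivity Timer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cellular devices save power with Discontinuous Reception (DRX), which adapts to traffic through an inactivity timer. Its effect on the Age of Information (AoI) has been analyzed for Poisson updates. This paper treats every stationary update process with finite rate and finite mean age, delivered over an instantaneous error-free link. For single-cycle DRX on a fixed cycle grid that is not synchronized with the traffic, we prove that the minimum time-average AoI at sleep ratio $\gamma$ and wake-up rate $\nu$ exceeds that of an always-on receiver by exactly $\gamma^2/(2\nu)$. The minimum is attained with the inactivity timer switched off, however bursty or correlated the traffic is. We then show that the opposite behavior, sleeping while the data is fresh, strictly outperforms every such configuration with $0<\gamma<1$ at the same $\gamma$ and $\nu$. For Poisson updates and a fixed sleep length, we find the exact optimum over all causal policies. For general stationary traffic, we determine the optimum over all causal policies to first order as $\nu\to\infty$.
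\end{abstract}

\section{Introduction}
A battery-powered User Equipment (UE) spends much of its energy listening to a channel that carries nothing for it. It can save this energy by sleeping, but it then misses changes in its environment. Consider an actuator that receives sensor readings through a base station (gNB). The readings may come regularly, at random, or in bursts, and the actuator always needs the latest one. Its designer has to decide when the receiver should listen.

Cellular networks make this decision with Discontinuous Reception (DRX) \cite{3gpp}. The UE listens during a periodic on-duration, and each reception starts an inactivity timer that keeps it awake for longer. The timer rests on the expectation that one packet announces others, and it can greatly reduce the mean packet delay of bursty traffic. The choice of sleep periods for delay and energy objectives has been studied in \cite{Azad,Ning}.

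For status updates, a more suitable objective is the Age of Information (AoI), the age of the newest update that the receiver holds \cite{Kaul,Yates}. Most work on age and energy concerns the transmitter. Examples are threshold rules for sampling \cite{Sun}, sleep-wake scheduling of sources \cite{Bedewy}, and periodic wake agreements in Wi-Fi \cite{Wang}. A sleeping receiver faces a different problem, since it can neither create an update nor see one arrive.

Lin, Lin, and Wei \cite{Lin1} began the study of AoI under DRX. For Poisson updates, they derived the peak AoI and proposed a two-phase rule for the timers. They observed that the inactivity timer wastes active time, and attributed this to the Poisson model, while regarding the timer as suitable for bursty traffic. In \cite{Lin2}, they derived the time-average AoI and optimized the three timers, again for Poisson updates. Two questions remain. How should DRX be configured for other traffic? And is DRX the right mechanism for freshness at all?

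Let $\Delta$ be the time-average AoI, $\Delta_{LB}$ its value for an always-on UE, $\gamma$ the sleep ratio, and $\nu$ the wake-up rate. We assume an instantaneous error-free link and stationary traffic with finite rate and finite $\Delta_{LB}$. Our contributions are the following.
\begin{enumerate}
\item We solve the configuration problem for single-cycle DRX on a fixed cycle grid that is not synchronized with the traffic. Every configuration satisfies $\Delta\ge\Delta_{LB}+\gamma^2/(2\nu)$, with equality when the inactivity timer is off (Theorem~\ref{thm:drx}). Up to boundary terms, the bound holds for each individual arrival sequence, on average over the cycle offset.
\item We show that no such configuration with $0<\gamma<1$ is Pareto optimal, whatever the traffic. An age-threshold policy with the same $\gamma$ and $\nu$ achieves (Theorem~\ref{thm:threshold})
\begin{equation}\label{eq:main}
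\Delta_{\mathrm{threshold}}<\Delta_{LB}+\frac{\gamma^2}{2\nu}\le\Delta_{\mathrm{DRX}}.
\end{equation}
\item For Poisson updates, we find the exact optimum over all causal policies with a fixed sleep length (Theorem~\ref{thm:poisson}). This class contains the timer policies of \cite{Lin1,Lin2}.
\item For general stationary traffic, we determine the limit of $2\nu(\Delta-\Delta_{LB})$, minimized over all causal policies, as $\nu\to\infty$. It is always below the DRX value $\gamma^2$ (Theorem~\ref{thm:limit}).
\end{enumerate}

The last result has a square-root form, which originates in Keller's inspection schedules for a single failure \cite{Keller}. A related rule for polling Poisson news feeds appears in \cite{Sia}. Here the law is proved for AoI, with adaptive policies and without assuming that the traffic has a stochastic intensity.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:drx} analyzes DRX. Section~\ref{sec:threshold} presents the age-threshold policies, and Section~\ref{sec:limit} derives the limit for all causal policies. Section~\ref{sec:numerical} compares the policies numerically, and Section~\ref{sec:conclusion} concludes.

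\section{System model}\label{sec:model}
\subsection{Status update system with a sleeping receiver}
Updates are generated and reach the gNB at times $\cdots<t_0\le0<t_1<t_2<\cdots$, with $t_k\to\infty$. We write $X_k=t_k-t_{k-1}$ for the gaps and
\[
A(t)=t-\max\{t_k:t_k\le t\}
\]
for the age at the gNB. By \emph{stationary traffic} we mean a simple stationary point process with rate $0<\lambda<\infty$ and
\[
\Delta_{LB}=\E[A(0)]<\infty .
\]
Neither independence nor ergodicity is assumed. We use the standard fact that $A(0)$ and $t_1$ both have density $\lambda\Pr^0(X>x)$, where $\Pr^0$ is the Palm distribution of a gap \cite[Ch.~1]{BB}. This density is nonincreasing and tends to $\lambda$ as $x\downarrow0$.

The UE is awake at time $0$ and holds update $0$. It sleeps during disjoint bounded open intervals, finitely many of which meet any bounded set. Two sleeps may be separated by a single awake instant, which counts as a wake-up. As in \cite{Lin1,Lin2}, transmission is instantaneous and error-free, and the gNB keeps only the newest update. Hence the age $\Delta(t)$ at the UE equals $A(t)$ whenever the UE is awake, and grows at unit rate during sleep.

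Let $R(t)$ be the remaining sleep time, with $R(t)=0$ when the UE is awake. This function is left-continuous. A policy is \emph{causal} if $R(t)$ is determined by the arrivals up to time $t$ and a random seed independent of the traffic. Thus the length of a sleep is fixed when the sleep starts. It may depend on the whole arrival history, which the gNB knows.

Update $k$ is delivered or superseded at time $t_k+R(t_k)$. The gaps of the pending updates telescope, so
\begin{equation}\label{eq:area}
\Delta(t)-A(t)=\sum_{k\ge1}X_k\one\{t_k\le t<t_k+R(t_k)\}.
\end{equation}
This is the area decomposition of \cite{Kaul}. We call $\Delta(t)-A(t)$ the \emph{excess age}.

Let $Z_H$ be the time spent asleep in $[0,H]$, and let $N_H$ count the sleeps that start in $[0,H)$. Our metrics are
\begin{gather*}
\Delta=\limsup_{H\to\infty}\frac1H\E\int_0^H\Delta(t)\intd t,\\
\gamma=\liminf_{H\to\infty}\frac{\E[Z_H]}{H},\qquad
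\nu=\limsup_{H\to\infty}\frac{\E[N_H]}{H}.
\end{gather*}
We compare policies at equal $\gamma$ and $\nu$, which accounts for both listening energy and wake-up energy.

\subsection{DRX mechanism}\label{subsec:drxmodel}
A \emph{single-cycle DRX} configuration consists of a cycle $T_c>0$, an on-duration $T_o\in[0,T_c)$, and an inactivity timer $T_i\in[0,\infty)$. The UE is awake during the on-durations
\[
[\phi+nT_c,\ \phi+nT_c+T_o],\qquad n\in\mathbb Z,
\]
and during $[y,y+T_i]$ after each reception at a time $y>0$. It sleeps otherwise. An update that arrives during sleep waits for the next on-duration, and its reception starts the timer there. This is the basic long-cycle operation of \cite[Sec.~5.7]{3gpp}, without retransmission timers, go-to-sleep commands, or wake-up signals.

Throughout, DRX is \emph{unsynchronized}: the offset $\phi$ is uniform on $[0,T_c)$ and independent of the traffic. Some such assumption is necessary, because a periodic source aligned with the on-durations suffers no excess age.

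The model of \cite{Lin1,Lin2} has no fixed grid. There, each timer expiry starts a sleep of length $T_s$, and a reception replaces the on-duration timer by the inactivity timer. We call this variant \emph{sliding DRX}. It is covered by Theorems~\ref{thm:poisson} and~\ref{thm:limit}, but not by Theorem~\ref{thm:drx}.

\section{Minimum average age with the DRX mechanism}\label{sec:drx}
\subsection{Overview of the calculation}
By \eqref{eq:area}, update $k$ adds the area $X_kR(t_k)$ to the age curve. Its delay is therefore weighted by the gap that precedes it. The inactivity timer mostly helps updates that follow short gaps, and these have little weight. We will show that
\[
\sum_kX_kR(t_k)\ge\int R(t)\intd t
\]
on average over the offset, up to boundary terms. The right side is half the sum of the squared sleep lengths.

The difficulty is that a buffered update starts the timer late. The UE can then catch an update that follows a long gap, and whether this happens can depend on the entire arrival history. We charge each such catch to a chain of other offsets, under which the UE listens in vain during the same gap.

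\subsection{Contribution of one gap}
\begin{lemma}\label{lem:gap}
Fix any arrival sequence and any single-cycle DRX configuration. For $k\ge2$, let
\[
J_k=(X_k-T_i)R(t_k)+T_iR(t_{k-1})-\int_{t_{k-1}}^{t_k}R(t)\intd t .
\]
Then $\E_\phi[J_k]\ge0$, where $\E_\phi$ averages over the uniform offset.
\end{lemma}

\begin{IEEEproof}
Move the time origin to $t_{k-1}$, and write $X=X_k$ and $J=J_k$. We describe the offset by the first start $a$ of an on-duration after time $0$, which is uniform on $(0,T_c]$. Let $S$ be the set of values of $a$ for which the UE is asleep at time $0$. Then $d=R(0)$ equals $a$ on $S$ and $0$ elsewhere.

\emph{Step 1: Reduction to an integral over $S$.}
A reception occurs at time $d$, so $R(x)=(d-x)^+$ for $0\le x\le d+T_i$. If $X\le T_i$, this gives
\[
J=\int_0^{\min(X,d)}(T_i-x)\intd x\ge0 .
\]
From now on let $X>T_i$. Then
\[
J=\beta(d)+\int_{T_i}^X[R(X)-R(x)]\intd x,
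\]
where
\[
\beta(d)=T_id-\int_0^{T_i}(d-x)^+\intd x=\int_{(T_i-d)^+}^{T_i}y\intd y .
\]

Let $r(y)$ be the waiting time from $y$ to the set $\bigcup_n[nT_c,nT_c+T_o]$, and put $w(y)=r(y)\one\{T_o<y\le T_i\}$. On $(T_i,X]$, the timer keeps the UE awake only if $a\in S$, and then only during $[a,a+T_i]$. Hence
\[
R(x)=r(x-a)-\one\{a\in S\}\,w(x-a),\quad T_i<x\le X .
\]
The mean of $r(x-a)$ over $a$ does not depend on $x$, and $\beta(0)=0$. Therefore $T_c\,\E_\phi[J]=\int_S\kappa(a)\intd a$, where
\[
\kappa(a)=\beta(a)-\int_{T_i}^X[w(X-a)-w(x-a)]\intd x .
\]
If $T_i\le T_o$, then $w=0$ and we are done. Otherwise, set $b=T_i-T_o>0$.

\emph{Step 2: If $a\in S$ and $a>b$, then $a-b\in S$.}
Among updates $1,\dots,k-1$, take the longest run that ends with update $k-1$ and has all internal gaps at most $T_i$. Let its first arrival be at time $-\ell\le0$.

Suppose the UE is awake at some instant of $[-\ell,0]$. The latest update has then been received, no earlier than its arrival. The timer thus covers the next arrival of the run, if there is one, and by induction the UE is awake at time $0$. So for $a\in S$, no on-duration meets $[-\ell,0]$. In particular,
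\[
a-T_c+T_o<-\ell .
\]

Now use the offset $a-b$. The last on-duration that starts before time $0$ still ends before $-\ell$, and it starts at
\[
a-b-T_c<-\ell-T_i .
\]
Receptions occur only at arrivals of updates $1,2,\dots$ and at starts of on-durations. The interval $[-\ell-T_i,-\ell)$ contains neither, since the run is maximal. Hence the timer is not running at time $-\ell$. The UE is asleep then, and it stays asleep until $a-b>0$. Thus $a-b\in S$.

\emph{Step 3: Summation along a chain.}
Fix $a>0$, and let $a_j=a-jb$, $0\le j\le n$, be all the positive terms of this progression. We claim that
\begin{equation}\label{eq:chain}
\sum_{j=0}^n\kappa(a_j)\ge0 .
\end{equation}
Put $V(x)=\sum_jw(x-a_j)$. The left side of \eqref{eq:chain} equals
\begin{equation}\label{eq:chain2}
\sum_j\beta(a_j)-\int_{T_i}^X[V(X)-V(x)]\intd x .
\end{equation}
If $X>a+T_i$, then $V(X)=0$ and the claim follows from $V\ge0$.

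Suppose $X\le a+T_i$. The $j$th term of $V$ vanishes outside $I_j=(a_j+T_o,a_j+T_i]$. These intervals are disjoint and adjacent. They cover $(T_i,X]$, because $a_n\le b$. Disjointness gives $V(X)\le T_c-T_o$. Also, $w(y)\ge T_c-y$ on $(T_o,T_i]$. Therefore
\[
V(X)-V(x)\le x-a_j,\qquad x\in I_j .
\]
The part of the integral in \eqref{eq:chain2} over $I_j\cap(T_i,X]$ is thus at most $\int_{(T_i-a_j)^+}^{T_i}y\intd y=\beta(a_j)$. This proves \eqref{eq:chain}.

Finally,
\[
\int_S\kappa(a)\intd a=\int_0^b\ \sum_{j\ge0:\ v+jb\in S}\kappa(v+jb)\intd v .
\]
By Step 2, each nonempty inner sum has the form \eqref{eq:chain}. Hence the integral is nonnegative.
\end{IEEEproof}

\subsection{Optimal DRX parameters}
\begin{theorem}\label{thm:drx}
Consider unsynchronized single-cycle DRX with any parameters $(T_c,T_o,T_i)$.

(a) For every fixed arrival sequence and every $H>0$,
\begin{multline*}
\E_\phi\int_0^{H+T_c}[\Delta(t)-A(t)]\intd t\\
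\ge\frac{(\E_\phi[Z_H])^2}{2\E_\phi[N_H]}-T_c\bigl(T_i+t_1+A(H)\bigr).
\end{multline*}

(b) For stationary traffic, if $\gamma>0$, then
\begin{equation}\label{eq:drx}
\Delta\ge\Delta_{LB}+\frac{\gamma^2}{2\nu}.
\end{equation}
Every pair $\gamma\in(0,1]$, $\nu>0$ is achieved with equality by
\begin{equation}\label{eq:config}
T_c=\frac1\nu,\qquad T_o=\frac{1-\gamma}{\nu},\qquad T_i=0 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $t_1,\dots,t_n$ be the arrivals in $(0,H]$. Sum Lemma~\ref{lem:gap} over $k=2,\dots,n$. The terms containing $T_i$ telescope, and $0\le R\le T_c$. The part of $[0,H]$ outside $[t_1,t_n]$ has length $t_1+A(H)$. Thus
\begin{multline*}
\E_\phi\sum_{k=1}^nX_kR(t_k)\\
\ge\E_\phi\int_0^HR(t)\intd t-T_c\bigl(T_i+t_1+A(H)\bigr).
\end{multline*}
This also holds for $n=0$, since then $H<t_1$. By \eqref{eq:area}, the left side is at most the left side of (a).

A sleep that overlaps $[0,H]$ for a time $l$ contributes at least $l^2/2$ to $\int_0^HR$. The Cauchy--Schwarz inequality, applied jointly over sleeps and offsets, gives
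\[
\E_\phi\int_0^HR(t)\intd t\ge\frac{(\E_\phi[Z_H])^2}{2\E_\phi[N_H]} .
\]
This proves (a).

For (b), average over the traffic and apply Cauchy--Schwarz again. Since $\E[t_1]=\E[A(H)]=\Delta_{LB}<\infty$, dividing by $H$ and letting $H\to\infty$ yields \eqref{eq:drx}.

If $T_i=0$, the schedule is independent of the traffic. The mean age at the start of each sleep is then $\Delta_{LB}$, so $\Delta=\Delta_{LB}+(T_c-T_o)^2/(2T_c)$. Also $\gamma=1-T_o/T_c$ and $\nu=1/T_c$, which gives equality for \eqref{eq:config}.
\end{IEEEproof}

The optimal configuration \eqref{eq:config} requires no knowledge of the traffic. In particular, burstiness is no reason to use the inactivity timer when the objective is the average AoI.

\subsection{Several DRX cycles}
The standard also allows a short cycle after recent activity. We model any number of such stages by nested nonempty $T_c$-periodic sets $\mathcal W_1\supseteq\cdots\supseteq\mathcal W_n$. Each consists of finitely many closed intervals or points per period. The UE is awake at time $t$ if $t-\phi\in\mathcal W_{j(y)}$. Here $y$ is the time since the last reception before $t$ (infinite if there is none), and $j$ is nondecreasing and left-continuous. For these policies we obtain \eqref{eq:drx} up to a term of second order in the cycle.

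\begin{proposition}
For stationary traffic, every unsynchronized policy of this form with $\gamma>0$ satisfies
\[
\Delta\ge\Delta_{LB}+\frac{\gamma^2}{2\nu}-\frac32\lambda T_c^2 .
\]
\end{proposition}

\begin{IEEEproof}
Put $j(y)=1$ for $y\le0$. Let $\rho(y)$ be the mean waiting time from a uniform phase to $\mathcal W_{j(y)}$. It is nondecreasing and at most $T_c/2$.

Consider consecutive arrivals at $0$ and $X$, and let $d=R(0)\le T_c$. At time $X+R(X)$, the previous reception is at least $X-T_c$ old. Hence $\E_\phi[R(X)]\ge\rho(X-T_c)$. For $x>d$, the UE is awake at the first point of $\phi+\mathcal W_{j(x+T_c)}$ at or after $x$, since the previous reception is then at most $x+T_c$ old. The interval $[0,d]$ contributes at most $T_c^2/2$ to $\int R$. Therefore
\begin{multline*}
\E_\phi\Bigl[XR(X)-\int_0^XR(x)\intd x\Bigr]\\
\ge-\frac{T_c^2}{2}-\int_0^X[\rho(x+T_c)-\rho(X-T_c)]\intd x .
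\end{multline*}
The last integrand is at most $T_c/2$, and it is nonpositive for $x\le X-2T_c$. So the right side is at least $-3T_c^2/2$. Sum over the gaps and conclude as in Theorem~\ref{thm:drx}.
\end{IEEEproof}

\section{Age-threshold service policy}\label{sec:threshold}
The inactivity timer spends listening time when the UE holds a fresh update. We now reverse this choice.

\subsection{General stationary traffic}
Given $\gamma\in(0,1)$ and $\nu>0$, set $T_s=\gamma/\nu$ and choose a slot length $L\in[T_s,1/\nu)$. Since $A(0)$ has a density, there is $\theta>0$ with $\Pr(A(0)\le\theta)=\nu L$.

Under the \emph{slotted threshold policy}, the UE is awake at the start of every slot. If its age is then at most $\theta$, it sleeps for $T_s$ and listens for the rest of the slot. Otherwise, it listens for the whole slot. The policy uses only one quantile of the age distribution. Taking $L>T_s$ guarantees a listening period between consecutive sleeps.

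\begin{theorem}\label{thm:threshold}
For stationary traffic, $\gamma\in(0,1)$, and $\nu>0$, this policy has sleep ratio $\gamma$, wake-up rate $\nu$, and
\begin{equation}\label{eq:gain}
\Delta=\Delta_{LB}+\frac{\gamma^2}{2\nu}-\frac1L\int_0^{T_s}\E\bigl[|A(u)-\theta|\,\one_{C_u}\bigr]\intd u ,
\end{equation}
where $C_u$ is the event that exactly one of $A(0)$ and $A(u)$ exceeds $\theta$. The integral is strictly positive. Consequently, \eqref{eq:main} holds for every unsynchronized single-cycle DRX configuration with $0<\gamma<1$.
\end{theorem}

\begin{IEEEproof}
A slot contains a sleep with probability $\nu L$, which gives the stated $\gamma$ and $\nu$. Put $\chi_u=\one\{A(u)\le\theta\}$. By stationarity,
\begin{align*}
\Delta-\Delta_{LB}&=\frac1L\int_0^{T_s}\E[\chi_0(A(0)+u-A(u))]\intd u\\
&=\frac{\gamma^2}{2\nu}-\frac1L\int_0^{T_s}\E[\chi_0(A(u)-A(0))]\intd u .
\end{align*}
We now use the classical rearrangement argument. Stationarity gives $\E[\chi_0(A(0)-\theta)]=\E[\chi_u(A(u)-\theta)]$. Hence
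\begin{align*}
\E[\chi_0(A(u)-A(0))]&=\E[(\chi_0-\chi_u)(A(u)-\theta)]\\
&=\E[|A(u)-\theta|\,\one_{C_u}] ,
\end{align*}
which proves \eqref{eq:gain}.

Since $\Pr(A(0)>\theta)>0$, the nonincreasing density of the age is positive just above $\theta$. So for $0<u<\theta$, the event $\theta<A(u)<\theta+u$ has positive probability. On this event no update arrives in $(0,u]$, and $A(0)=A(u)-u<\theta$. The integrand in \eqref{eq:gain} is therefore positive for these $u$. Theorem~\ref{thm:drx} completes \eqref{eq:main}.
\end{IEEEproof}

The gain can be the whole excess age. Suppose that all gaps are at least $x_0$ and that $\gamma/\lambda+\gamma/\nu\le x_0$. With $L=T_s$, we have $\theta=\gamma/\lambda$ and $\theta+T_s\le x_0$. No update then arrives during sleep, so $\Delta=\Delta_{LB}$.

\subsection{Exact optimum for Poisson traffic}
For Poisson updates it is better to remove the slots. The \emph{sliding threshold policy} makes a decision at each wake-up and at each arrival that finds the UE awake. It sleeps for $T_s$ if the age is below $\theta$, and does so with probability $\xi$ if the age equals $\theta$. Otherwise, it listens until the next arrival.

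For $\gamma\in(0,1)$, define
\begin{gather*}
\psi=T_s-\frac{1-e^{-\lambda T_s}}{\lambda},\qquad p=\frac{\lambda T_s(1-\gamma)}{\gamma},\\
F(x)=1-e^{-\lambda x}+p\sum_{0\le j\le x/T_s}e^{-\lambda jT_s},\\
\alpha^\star=\int_0^\infty(1-F(x))^+\intd x .
\end{gather*}

\begin{theorem}\label{thm:poisson}
Let the traffic be Poisson. Among all causal policies with sleep ratio $\gamma\in(0,1)$ whose sleeps all have length $T_s$, the minimum average AoI is
\begin{equation}\label{eq:poisson}
\frac1\lambda+\frac{\gamma T_s}{2}+\frac{\gamma\psi}{T_s}\Bigl(\alpha^\star-\frac1\lambda\Bigr).
\end{equation}
It is attained by a sliding threshold policy. A sliding DRX configuration with $0<\gamma<1$ attains it if and only if $(T_o,T_i)=(\infty,0)$.
\end{theorem}

\begin{IEEEproof}
Suppose a sleep starts at age $\alpha$. After a time $u$, the conditional mean age at the gNB is $\alpha e^{-\lambda u}+(1-e^{-\lambda u})/\lambda$. The expected excess area of this sleep is thus
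\begin{equation}\label{eq:persleep}
T_s^2/2+\psi(\alpha-1/\lambda).
\end{equation}
Since $\psi>0$, we must minimize the mean starting age.

Assign each sleep to the update that the UE holds when the sleep starts. Consider an update received at age $y$. Its $(j+1)$st sleep starts at age at least $y+jT_s$, and it requires that nothing arrives for a time $jT_s$ after the reception. The expected number of its sleeps with starting age at most $x$ is therefore at most
\begin{equation}\label{eq:count}
\sum_{j\ge0}e^{-\lambda jT_s}\one\{y+jT_s\le x\}.
\end{equation}

By causality, the expected number of arrivals in $[0,H]$ that find the UE awake is $\lambda(H-\E[Z_H])$. These have $y=0$. Each sleep ends with a reception at age $y\in(0,T_s)$ with density $\lambda e^{-\lambda y}$, and \eqref{eq:count} integrates against this density to $1-e^{-\lambda x}$. The initial update contributes a bounded amount. So the expected number of sleeps in $[0,H)$ with starting age at most $x$ is at most
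\[
(1-e^{-\lambda x})\E[N_H]+\lambda(H-\E[Z_H])\!\!\sum_{0\le j\le x/T_s}\!\!e^{-\lambda jT_s}+O(1).
\]

Take horizons with $\E[Z_H]/H\to\gamma$, so that $\E[N_H]/H\to\gamma/T_s$. Along them, the fraction of sleeps with starting age at most $x$ is asymptotically at most $\min(F(x),1)$. By Fatou's lemma, the mean starting age is asymptotically at least $\alpha^\star$. With \eqref{eq:persleep}, this proves the lower bound.

Now take a sliding threshold policy with $(\theta,\xi)\ne(0,0)$. It regenerates at the arrivals that find the UE awake, so its long-run frequencies exist. For this policy, \eqref{eq:count} is exact when $x<\theta$, and no sleep starts above age $\theta$. Its starting age thus has distribution function $\min(F,1)$, and it attains \eqref{eq:poisson} at its own sleep ratio. Counting all its sleeps gives
\[
e^{-\lambda\theta}=p\Bigl(\sum_{0\le jT_s<\theta}e^{-\lambda jT_s}+\xi e^{-\lambda\theta}\one\{\theta/T_s\in\mathbb Z\}\Bigr).
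\]
Let $\theta$ increase from $0$, with $\xi$ running from $0$ to $1$ at each multiple of $T_s$. Then $p$ decreases continuously from $\infty$ to $0$, so every $\gamma\in(0,1)$ is attained.

Sliding DRX with $0<\gamma<1$ regenerates in the same way. It attains \eqref{eq:poisson} only if its starting age has distribution function $\min(F,1)$. This distribution has an atom at zero, which rules out $T_i>0$. It also has bounded support, which rules out $T_o<\infty$. The remaining configuration is the threshold policy with $\theta=T_s$ and $\xi=0$.
\end{IEEEproof}

Hence, for $0<\gamma<1$, the two-phase policy of \cite{Lin1} is optimal in this class only at the sleep ratio where its two phases meet.

\section{Average age limit for all causal policies}\label{sec:limit}
We return to general stationary traffic and allow variable sleep lengths. By \eqref{eq:area}, the cost of sleeping depends on the rate at which the weights $X_k$ are expected to arrive. We first define this rate.

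Let $\Omega$ be the space of arrival sequences, and let $\mathcal F_t$ be the history up to time $t$. The predictable $\sigma$-field $\mathcal P$ on $\Omega\times(0,1]$ is generated by the sets $D\times(s,t]$ with $D\in\mathcal F_s$. Left-continuous adapted processes are $\mathcal P$-measurable. On $\mathcal P$, let $m$ be the product of the traffic law and Lebesgue measure, and define $\mu$ by
\[
\int Y\intd\mu=\E\sum_{0<t_k\le1}X_kY(t_k).
\]
Taking expectations in $A(1)-A(0)=1-\sum_{0<t_k\le1}X_k$ shows that $\mu$ has total mass one.

Write $\mu=g\,m+\mu_s$ for the Lebesgue decomposition, with $\mu_s$ singular. If the traffic has a stochastic intensity $\Lambda(t)$, then $\mu_s=0$ and $g(t)=\Lambda(t)A(t-)$. Let $Q$ be the quantile function of $g$ under $m$, and set
\begin{equation}\label{eq:Phi}
\Phi(\gamma)=\int_0^\gamma\sqrt{Q(v)}\intd v=\min_B\int B\sqrt g\intd m .
\end{equation}
The minimum is over $0\le B\le1$ with $\int B\intd m=\gamma$. It is attained by selecting the smallest values of $g$.

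Let $\Delta^\star(\gamma,\nu)$ be the infimum of $\Delta$ over all causal policies with sleep ratio at least $\gamma$ and wake-up rate at most $\nu$. No minimum sleep length is imposed.

\begin{theorem}\label{thm:limit}
For stationary traffic and every $\gamma\in(0,1]$,
\[
\lim_{\nu\to\infty}2\nu\bigl(\Delta^\star(\gamma,\nu)-\Delta_{LB}\bigr)=\Phi(\gamma)^2<\gamma^2 .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.}
Extend $g$ to each interval $(j,j+1]$ by shifting the traffic. Fix $M>0$, and put $f=\min(\sqrt g,M)$. Let $\Phi_M$ be \eqref{eq:Phi} with $f$ in place of $\sqrt g$. Continuity of translation in $L^1$ and bounded convergence give
\[
\omega(h)=\sup_{0\le u\le h}\E\int_0^1|f(t+u)-f(t)|\intd t\to0\quad(h\to0).
\]

Take an admissible policy and an integer $H$. Restrict its sleeps to $(0,H)$ and cut them at the multiples of $h$. This leaves at most $N_H+H/h$ pieces $I$. Let $R'(t)$ be the remaining time in the current piece. Given the seed, $R'$ is predictable, and $R'(t)\le\min(R(t),H-t)$. By \eqref{eq:area} and $\mu\ge g\,m$,
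\[
\E\int_0^H[\Delta(t)-A(t)]\intd t\ge\E\int_0^Hf(t)^2R'(t)\intd t .
\]
For each piece $I$,
\begin{multline*}
\frac12\Bigl(\int_If\Bigr)^2-\int_If^2R'\\
=\int_If(t)\int_0^{R'(t)}[f(t+u)-f(t)]\intd u\intd t .
\end{multline*}
The right sides have expected sum at most $MHh\,\omega(h)$. Moreover, Cauchy--Schwarz and \eqref{eq:Phi} give
\[
\E\sum_I\Bigl(\int_If\Bigr)^2\ge\frac{H^2\,\Phi_M(\E[Z_H]/H)^2}{\E[N_H]+H/h}.
\]
Divide by $H$, let $H\to\infty$, and take $h=C/\nu$ for a constant $C$. We obtain
\[
2\nu(\Delta^\star-\Delta_{LB})\ge\frac{\Phi_M(\gamma)^2}{1+1/C}-2MC\,\omega(C/\nu).
\]
Let $\nu$, then $C$, and then $M$ tend to infinity.

\emph{Upper bound.}
Divide time into frames of length $h=2^{-n}$. Let $\mathcal P_n$ be generated by the sets $D\times(jh,(j+1)h]$ with $D\in\mathcal F_{jh}$. These $\sigma$-fields increase and generate $\mathcal P$. On $\mathcal P_n$, the measure $\mu$ has a density $g_n$, whose value in frame $j$ is
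\[
\frac1h\,\E\Bigl[\sum_{jh<t_k\le(j+1)h}X_k\Bigm|\mathcal F_{jh}\Bigr].
\]
Write $g_n=\bar g_n+\sigma_n$, where $\bar g_n=\E_m[g\mid\mathcal P_n]$ and $\sigma_n\ge0$ is the density of $\mu_s$ on $\mathcal P_n$.

We use two martingale theorems \cite[Ch.~4]{Durrett}. Along increasing $\sigma$-fields that generate $\mathcal P$, the conditional expectations of an integrable function converge to it in $L^1$. Also, the densities of a finite measure converge almost everywhere to the density of its absolutely continuous part. Hence $\bar g_n\to g$ in $L^1(m)$, and $\sigma_n\to0$ almost everywhere. Since $\sqrt{\sigma_n}$ is bounded in $L^2(m)$,
\[
\varepsilon_n=\|g-\bar g_n\|_1+\|\sqrt{\sigma_n}\|_1\to0 .
\]
It follows that $\sqrt{g_n}\to\sqrt g$ in $L^1(m)$.

Let $\Phi^{(n)}$ be the minimum in \eqref{eq:Phi} for $g_n$, and let $B_n$ be a minimizer that is a function of $g_n$. Then $\Phi^{(n)}\le1$ and $\Phi^{(n)}\to\Phi(\gamma)$.

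Fix $K\ge1$. With probability $B_n$, the UE fills a frame with $l=\lfloor K\sqrt{g_n}\rfloor+1$ equal sleeps. Otherwise, it listens throughout the frame. The same rule is applied to the shifted traffic in each unit interval. This policy is causal, has sleep ratio $\gamma$, and has wake-up rate at most $(K\Phi^{(n)}+1)/h$.

In a sleeping frame, $R\le h/l$ and the time average of $R$ is $h/(2l)$. By \eqref{eq:area}, the average excess age is the mean of $\int R\intd\mu$ over the seed. Thus
\begin{align*}
\Delta-\Delta_{LB}
&\le\int\frac{hB_n\bar g_n}{2l}\intd m+h\|g-\bar g_n\|_1+\int\frac{h\sigma_n}{l}\intd m\\
&\le\frac{h\Phi^{(n)}}{2K}+h\varepsilon_n ,
\end{align*}
where we used $l\ge K\sqrt{g_n}$ and $\bar g_n,\sigma_n\le g_n$.

Fix $C\ge3$. For large $\nu$, choose $n$ with $C\le\nu h<2C$, and set
\[
K=\frac{\nu h-1}{\Phi^{(n)}+1/C}\ge1 .
\]
The wake-up rate is then at most $\nu$, and
\[
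2\nu(\Delta-\Delta_{LB})\le\frac{C}{C-1}\Phi^{(n)}\Bigl(\Phi^{(n)}+\frac1C\Bigr)+4C\varepsilon_n .
\]
Let $\nu$ and then $C$ tend to infinity.

\emph{Strict inequality.}
Since $Q$ is nondecreasing, $\Phi(\gamma)\le\gamma\Phi(1)$. Also, $\Phi(1)=\int\sqrt g\intd m\le1$. Equality would force $g=1$ almost everywhere, and hence $\mu=m$. But the predictable function $1/A(t-)$ has integral $\lambda$ under $\mu$. Under $m$ its integral is infinite, because the density of the age tends to $\lambda>0$ at zero. Hence $\Phi(1)<1$.
\end{IEEEproof}

\section{AoI performance analysis}\label{sec:numerical}
\subsection{Frequent wake-ups}
For renewal traffic whose gaps have a density and hazard rate $\eta$, we have $g=A\,\eta(A)$. Suppose that $x\eta(x)$ is nondecreasing. This holds for exponential, Weibull, and Pareto gaps, and so includes very bursty sources. Then
\[
\Phi(\gamma)=\E\Bigl[\sqrt{A\,\eta(A)}\,\one\{A\le\theta\}\Bigr],\qquad\Pr(A\le\theta)=\gamma .
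\]
The formula describes a UE that sleeps longest just after a fresh update, wakes more often as the update ages, and finally listens continuously. DRX with short and long cycles passes through these stages in the opposite order.

For Poisson traffic, $Q(v)=-\log(1-v)$. As $\nu\to\infty$, the ratio of the optimal excess age to that of the best single-cycle DRX tends to $\Phi(\gamma)^2/\gamma^2$. This ratio equals $\pi/4$ at $\gamma=1$ and is asymptotic to $4\gamma/9$ as $\gamma\to0$.

\subsection{Comparison with the two-phase policy}
We use the setting of \cite{Lin1}: Poisson updates with $\lambda=0.1$ packet/ms, and $T_s=2$ ms. All policies are compared at the same $\gamma$ and at $\nu=\gamma/T_s$. The values in Table~\ref{tab:compare} come from closed forms. The first row is \eqref{eq:drx}, and the last row is \eqref{eq:poisson}.

The two middle rows replace $\alpha^\star$ in \eqref{eq:poisson} by the mean starting age $\alpha$ of the policy. For the slotted policy with $L=T_s$,
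\[
\alpha=\frac1\lambda\Bigl(1+\frac{1-\gamma}{\gamma}\log(1-\gamma)\Bigr).
\]
At the listed sleep ratios, the two-phase policy has $T_i=0$ and $q=e^{-\lambda(T_s+T_o)}=e^{-\lambda T_s}-p$. Conditioning on one sleep gives
\[
\alpha=q(\alpha+T_s+T_o)+\int_0^{T_s}\lambda ye^{-\lambda y}\intd y .
\]

\begin{table}[t]
\centering
\caption{Excess age $\Delta-\Delta_{LB}$ in ms, with $\Delta_{LB}=10$ ms}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Policy & $\gamma=0.25$ & $\gamma=0.5$ & $\gamma=0.75$\\
\midrule
Best single-cycle DRX & 0.250 & 0.500 & 0.750\\
Two-phase policy \cite{Lin1} & 0.121 & 0.418 & 0.704\\
Slotted threshold & 0.048 & 0.175 & 0.425\\
Sliding threshold & 0.030 & 0.144 & 0.392\\
\bottomrule
\end{tabular}
\end{table}

The two-phase policy improves on single-cycle DRX because a reception ends its on-duration. It thereby already sleeps on fresh data to a limited extent. The optimal threshold reduces its excess age by a further factor of between $1.8$ and $4$. These factors concern only the age caused by sleeping, since no policy can change $\Delta_{LB}$.

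\section{Conclusion}\label{sec:conclusion}
We studied the time-average AoI of a sleeping receiver on an instantaneous error-free link, for stationary traffic with finite rate and mean age. At a given sleep ratio and wake-up rate, unsynchronized single-cycle DRX does best with its inactivity timer off. For $0<\gamma<1$, even this configuration is strictly outperformed by a policy that sleeps on fresh data and listens on stale data. We also found the optimum over all causal policies, exactly for Poisson updates with a fixed sleep length, and to first order in $1/\nu$ for general stationary traffic. We have not settled whether \eqref{eq:drx} holds without a correction when short and long cycles are combined. The exact optimum at a finite wake-up rate with variable sleep lengths also remains open.

\end{document}
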